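\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\pat}{pat}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}
\title[Power nonnegative matrices and their periods]{A converse Perron--Frobenius theorem for power nonnegative matrices, and their periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complex matrix is power nonnegative if one of its positive integer powers is entrywise nonnegative. The known Perron--Frobenius theorem for these matrices gives necessary conditions, almost all under the hypothesis that some nonnegative power is irreducible. We remove this hypothesis and give necessary and sufficient conditions, in terms of Perron vectors in the Frobenius normal form of one explicit power. We then determine the greatest common divisor $d$ of the exponents of the nonnegative powers, and the $d$-th powers of the peripheral eigenvalues. For rational matrices of order $n\ge2$, the possible values of $d$ are exactly the divisors of the numbers $2m$, where $m$ is the order of a torsion element of $GL_n(\ZZ)$.
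\end{abstract}

\maketitle

\section{Introduction}
A complex $n\times n$ matrix $A$ is \emph{power nonnegative} when $A^k\ge O$ for at least one $k\ge1$, and \emph{eventually nonnegative} when this holds for all large $k$. The second class goes back to Friedland \cite{Fr}; see also \cite{NM,Ho,ZT}. The first was studied by Tudisco, Cardinali and Di Fiore. Their main result \cite[Theorem 3.1]{TCD} shows that if $A^k$ is nonnegative and irreducible, then $A$ has a simple eigenvalue of maximum modulus with positive left and right eigenvectors, and its $p$ eigenvalues of maximum modulus are $\rho(A)$ times $pk$-th roots of unity. Without irreducibility, that theorem says only that some eigenvalue of maximum modulus is $\rho(A)$ times a root of unity whose order divides the least such $k$.

What replaces this theorem when no nonnegative power is irreducible, and is there a converse? Which powers are nonnegative, and how are they tied to the spectrum? Call the greatest common divisor of the exponents $k$ with $A^k\ge O$ the \emph{period} $d(A)$. It determines these exponents up to finitely many. We prove three theorems, none of which assumes irreducibility.
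\begin{itemize}
\item Theorem \ref{main} characterizes the complex power nonnegative matrices by Perron--Frobenius conditions on a single power, whose exponent is read off the spectrum.
\item Theorem \ref{period} determines the period, the zero pattern of the large nonnegative powers, the $d(A)$-th powers of the peripheral eigenvalues, and which nonnegative powers are irreducible.
\item Theorem \ref{rational} lists the periods of rational matrices of each order $n\ge2$. The largest is twice the largest finite order of an element of $GL_n(\ZZ)$.
\end{itemize}
In Section \ref{sec:cons} we specialize to the setting of \cite{TCD} and construct eventually nonnegative roots of nonsingular reducible matrices. We also find the optimal constant in an estimate of Dubickas \cite{Du} on quotients of roots of rational polynomials.

\subsection{Notations and preliminaries}
Inequalities between matrices are entrywise and include the assertion that the entries are real. We write $\sigma(X)$ for the spectrum, $\rho(X)$ for the spectral radius, and $\ind X$ for the size of the largest singular Jordan block ($0$ if there is none). An eigenvalue is \emph{peripheral} if its modulus is $\rho(X)$. For index sets $\alpha,\beta$, the corresponding submatrix is $X_{\alpha\beta}$, and $X_\alpha=X_{\alpha\alpha}$. The \emph{pattern} of $X$ is the relation $\pat X=\{(i,j):X_{ij}\ne0\}$. The pattern of a product of nonnegative matrices is the composition of their patterns.

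Given $M$, write $i\preceq j$ if $i=j$ or the digraph of $M$ has a walk from $i$ to $j$. The strong components of this digraph are the \emph{classes} of $M$. They are partially ordered by $\preceq$, and we use the same symbol to compare an index with a class. A class $\alpha$ is \emph{trivial} if $M_\alpha$ is the $1\times1$ zero matrix. We put $\rho_\alpha=\rho(M_\alpha)$. The \emph{cyclicity} of a nonzero irreducible matrix is the greatest common divisor of the lengths of its cycles.

We use the following standard facts. See \cite{BP} for 1 and 2, and \cite{Ha,No} for 3.

\begin{theorem}\label{pf}
\begin{enumerate}
\item[1.] If $N\ge O$, then $\rho(N)\in\sigma(N)$.
\item[2.] Let $N\ge O$ be nonzero and irreducible, with cyclicity $p$. Its peripheral eigenvalues are the numbers $\rho(N)\zeta$ with $\zeta^p=1$, they are simple, and $\rho(N)$ has positive left and right eigenvectors. The power $N^k$ is irreducible if $\gcd(k,p)=1$, and is permutation similar to a direct sum of primitive matrices if $p\mid k$.
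\item[3.] A real matrix $M$ satisfies $M^t>O$ for all large $t$ if and only if $\rho(M)$ is a positive simple eigenvalue, is the only peripheral eigenvalue, and has positive left and right eigenvectors.
\end{enumerate}
\end{theorem}

\section{Power nonnegative matrices}
The set $S(A)=\{k\ge1:A^k\ge O\}$ is closed under addition. If it is nonempty, it therefore contains all large multiples of $d(A)=\gcd S(A)$. It follows that
\begin{equation}\label{div}
A^m\text{ is eventually nonnegative}\iff d(A)\mid m .
\end{equation}

\begin{definition}
Consider the numbers $\lambda/\mu$, $\lambda/\bar\mu$ and $\lambda/|\lambda|$, where $\lambda,\mu$ are nonzero eigenvalues of $A$. Let $L(A)$ be the least common multiple of the orders of those that are roots of unity, with $L(A)=1$ if $A$ is nilpotent. A positive integer $\ell$ is \emph{admissible} for $A$ if $L(A)\mid\ell$ and $\ell\ge\ind A$.
\end{definition}

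For instance $nL(A)$ is admissible. If $\ell$ is admissible, then $L(A^\ell)=1$ and $\ind A^\ell\le1$. Such matrices can be recovered from their powers.

\begin{lemma}\label{recover}
Let $\ind X\le1$ and $k\ge1$.
\begin{enumerate}
\item[(a)] $X=X^{k+1}g(X^k)$ for a polynomial $g$, which can be taken real if $X^k$ is real.
\item[(b)] If $L(X)=1$, then $X=f(X^k)$ for a real polynomial $f$ with $f(0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $X^k$ is invertible on the range of $X$ and vanishes on $\ker X$, and these subspaces are complementary. By the Cayley--Hamilton theorem, the projection onto the first along the second is $X^kg(X^k)$, with $g$ as stated. Multiply by $X$.

(b) The map $z\mapsto z^k$ is injective on $\Lambda=(\sigma(X)\cup\overline{\sigma(X)})\setminus\{0\}$. Let $f$ be the polynomial of least degree that vanishes at $0$ and, for each $\lambda\in\Lambda$, agrees to order $n$ at $\lambda^k$ with the local inverse of $z^k$ sending $\lambda^k$ to $\lambda$. Then $f(X^k)=X$. The interpolation data are invariant under conjugation, so $f$ is real.
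\end{proof}

We now formulate the conditions that will characterize power nonnegativity. Two classes $\alpha\prec\beta$ of $M$ form a \emph{critical pair} if $r=\max(\rho_\alpha,\rho_\beta)$ is positive and $\rho_\gamma<r$ whenever $\alpha\prec\gamma\prec\beta$. For such a pair, let $\Gamma$ be the union of the classes strictly between $\alpha$ and $\beta$, and set
\[
K_{\alpha\beta}=M_{\alpha\beta}+M_{\alpha\Gamma}(rI-M_\Gamma)^{-1}M_{\Gamma\beta}.
\]

\begin{definition}\label{def:PF}
A matrix $M$ satisfies the \emph{Perron--Frobenius conditions} if it is real and the following hold.
\begin{enumerate}
\item[(P1)] For each nontrivial class $\alpha$, the number $\rho_\alpha$ is a positive simple eigenvalue of $M_\alpha$, is its only peripheral eigenvalue, and has right and left eigenvectors $x_\alpha,y_\alpha>0$. We normalize them by $y_\alpha^\T x_\alpha=1$.
\item[(P2)] For each critical pair, $W_\alpha K_{\alpha\beta}W_\beta>O$. Here $W_\gamma=x_\gamma y_\gamma^\T$ if $\rho_\gamma=r$, and $W_\gamma=(rI-M_\gamma)^{-1}$ if $\rho_\gamma<r$.
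\end{enumerate}
\end{definition}

If $\rho_\alpha>\rho_\beta$, condition (P2) says that the left eigenvector of $M_{\alpha\cup\Gamma\cup\beta}$ extending $y_\alpha$ is positive on $\beta$. If $\rho_\alpha<\rho_\beta$, it says that the right eigenvector extending $x_\beta$ is positive on $\alpha$. If $\rho_\alpha=\rho_\beta$, it is the single inequality $y_\alpha^\T K_{\alpha\beta}x_\beta>0$.

Let $M$ satisfy (P1), and let $\cC$ be the poset of its nontrivial classes. For an order automorphism $\pi$ of $\cC$ put
\[
R_\pi=\{(i,j): i\preceq\gamma\text{ and }\pi\gamma\preceq j\text{ for some }\gamma\in\cC\},\qquad R=R_{\mathrm{id}}.
\]
Composing $R_\pi$ and then $R_\tau$ gives $R_{\tau\pi}$. For $i\in\alpha\in\cC$, we have $(i,j)\in R_\pi$ if and only if $\pi\alpha\preceq j$. In particular $R_\pi$ determines $\pi$.

\begin{definition}
A matrix $X$ is \emph{$\pi$-positive} relative to $M$ if it is real and
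\begin{enumerate}
\item[(T1)] $\pat X\subseteq R_\pi$;
\item[(T2)] $y_\alpha^\T X_{\alpha,\pi\alpha}\,x_{\pi\alpha}>0$ for every $\alpha\in\cC$.
\end{enumerate}
\end{definition}

Let us place these notions in the literature. The converse of Perron's theorem for eventually positive matrices is part 3 of Theorem \ref{pf}. Hogben \cite{Ho} gave a spectral test for eventually nonnegative matrices that have an irreducible nonnegative power. In the reducible case, Carnochan Naqvi and McDonald \cite{NM} showed that eventually nonnegative matrices of index at most one retain much of the combinatorial structure of nonnegative ones. McDonald and Paparella \cite[\S3.1]{MP} single out the off-diagonal blocks of the Frobenius normal form as the main obstacle to identifying eventually nonnegative roots of reducible matrices.

The closest general results concern rational matrices. D'Costa, Ouaknine and Worrell \cite{DOW} characterized power and eventual nonnegativity through the dominant terms of the $n^2$ sequences $(A^k)_{ij}$, and D'Costa \cite{DC} turned this into polynomial-time algorithms. Both papers pass to a power that removes root-of-unity quotients of eigenvalues, a device already present in \cite{ZT}. For rational $A$, the fact that $d(A)$ divides an exponent like $L(A)$ is implicit in them. Their criteria are entrywise. Ours are stated in terms of classes and Perron vectors and hold over $\mathbb C$. We know of no earlier counterpart of the structural description of the period, or of the list of periods of rational matrices. We make no claim about algorithms or about the size of the least element of $S(A)$.

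\section{Main results}
Call $M$ \emph{steady} if, for all large $t$, the power $M^t$ is nonnegative and its pattern does not depend on $t$. Three lemmas lead to the first theorem. The chain expansion in the first is the one used for nonnegative matrices by Rothblum \cite{Ro} and by Friedland and Schneider \cite{FS}. What matters here is that only critical pairs enter its leading term.

\begin{lemma}\label{asym}
Let $M$ be real and satisfy (P1). For classes $\alpha\preceq\beta$, let $r=\max\{\rho_\gamma:\alpha\preceq\gamma\preceq\beta\}$, and let $h$ be the largest number of classes with $\rho_\gamma=r$ in a chain from $\alpha$ to $\beta$. If $r>0$, the limit
\[
C_{\alpha\beta}=\lim_{t\to\infty}\binom t{h-1}^{-1}r^{h-1-t}(M^t)_{\alpha\beta}
\]
exists, and it equals $W_\alpha K_{\alpha\beta}W_\beta$ when the pair is critical. If $M$ also satisfies (P2), then all these limits are positive, and $M$ is steady with $\pat M^t=R$ for large $t$.
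\end{lemma}
\begin{proof}
Walks from $\alpha$ to $\beta$ stay in the classes $\gamma$ with $\alpha\preceq\gamma\preceq\beta$, so we may delete all other classes. Let $r>0$, and call $\gamma$ \emph{basic} if $\rho_\gamma=r$. By (P1), $r$ is now the only peripheral eigenvalue of $M$. With $G_\gamma(z)=(zI-M_\gamma)^{-1}$, block triangularity gives
\[
\bigl((zI-M)^{-1}\bigr)_{\alpha\beta}=\sum_{\alpha=\gamma_0\prec\dots\prec\gamma_s=\beta}G_{\gamma_0}M_{\gamma_0\gamma_1}G_{\gamma_1}\cdots M_{\gamma_{s-1}\gamma_s}G_{\gamma_s}.
\]
Group the chains according to the subchain $\alpha=\delta_0\prec\dots\prec\delta_u=\beta$ formed by their endpoints and their basic members. Each group sums to
\[
G_{\delta_0}H_{\delta_0\delta_1}G_{\delta_1}\cdots H_{\delta_{u-1}\delta_u}G_{\delta_u},\qquad
H_{\gamma\delta}(z)=M_{\gamma\delta}+M_{\gamma\Gamma}(zI-M_\Gamma)^{-1}M_{\Gamma\delta},
\]
where $\Gamma$ is the union of the nonbasic classes strictly between $\gamma$ and $\delta$. The functions $H_{\gamma\delta}$ are analytic at $r$. So is $G_\gamma$ for nonbasic $\gamma$, with value $W_\gamma$. For basic $\gamma$ it has a simple pole at $r$ with residue $W_\gamma=x_\gamma y_\gamma^\T$.

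Thus the pole at $r$ has order at most $h$, and all other poles have smaller modulus. Hence $C_{\alpha\beta}$ exists and is the coefficient of $(z-r)^{-h}$. Only subchains with $h$ basic members contribute to it. In such a subchain, no basic class lies strictly between two consecutive members, by maximality of $h$, and at least one of the two is basic. So consecutive members form critical pairs, and $H_{\delta_{i-1}\delta_i}(r)=K_{\delta_{i-1}\delta_i}$. The interior factors $W_{\delta_i}$ are idempotent. Therefore $C_{\alpha\alpha}=x_\alpha y_\alpha^\T>O$, and for $\alpha\ne\beta$,
\[
C_{\alpha\beta}=\sum\ (W_{\delta_0}K_{\delta_0\delta_1}W_{\delta_1})\cdots(W_{\delta_{u-1}}K_{\delta_{u-1}\delta_u}W_{\delta_u}),
\]
a nonempty sum over these subchains. For a critical pair the only subchain is $\alpha\prec\beta$. Under (P2), every term is positive.

Finally, if $r=0$ or $\alpha\not\preceq\beta$, then $(M^t)_{\alpha\beta}=O$ for $t\ge n$. This proves the last assertion.
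\end{proof}

\begin{lemma}\label{nec}
A steady matrix $M$ with $\ind M\le1$ satisfies the Perron--Frobenius conditions.
\end{lemma}
\begin{proof}
Suppose $M^t\ge O$ has pattern $Q$ for all $t\ge k$, and put $N=M^k$. The relation $Q$ is transitive because $\pat N^2=\pat N$. By Lemma \ref{recover}(a), $M$ is real and $\pat M\subseteq Q$. Hence $Q$ contains every pair joined by a walk of positive length in the digraph of $M$.

In particular $M_\alpha^t>O$ for $t\ge k$ and nontrivial $\alpha$, so Theorem \ref{pf} gives (P1). Also $N_{\alpha\beta}>O$ whenever $\alpha\prec\beta$. For a critical pair, nonnegativity of $N$ gives
\[
(N^{s+1})_{\alpha\beta}\ge\sum_{j=0}^sN_\alpha^jN_{\alpha\beta}N_\beta^{s-j}.
\]
If $\rho_\gamma=r$, then $r^{-kj}N_\gamma^j\to x_\gamma y_\gamma^\T>O$. So there is $c>0$ such that, for large $s$, each entry on the right is at least $c\,r^{ks}$ when $\rho_\alpha\ne\rho_\beta$, and at least $c\,s\,r^{ks}$ when $\rho_\alpha=\rho_\beta$. These are the cases $h=1$ and $h=2$ of Lemma \ref{asym}. Hence $W_\alpha K_{\alpha\beta}W_\beta=C_{\alpha\beta}>O$.
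\end{proof}

The next lemma is the key step. It shows that commutation alone controls the off-diagonal blocks.

\begin{lemma}\label{commute}
Let $M$ satisfy the Perron--Frobenius conditions, and let $X$ be $\pi$-positive and commute with $M$. Then $\rho_{\pi\alpha}=\rho_\alpha$ for all $\alpha\in\cC$, and $XM^t\ge O$ for all large $t$.
\end{lemma}
\begin{proof}
Let $\alpha\in\cC$. We first observe that
\begin{equation}\label{cross}
\alpha\preceq u,\quad X_{uv}\ne0,\quad v\preceq\pi\alpha\quad\Longrightarrow\quad u\in\alpha,\quad v\in\pi\alpha .
\end{equation}
Indeed, (T1) gives $\gamma\in\cC$ with $\alpha\preceq u\preceq\gamma$ and $\pi\gamma\preceq v\preceq\pi\alpha$, which forces $\gamma=\alpha$. By \eqref{cross}, the $(\alpha,\pi\alpha)$ block of $MX=XM$ reads $M_\alpha X_{\alpha,\pi\alpha}=X_{\alpha,\pi\alpha}M_{\pi\alpha}$. Multiplying by $y_\alpha^\T$ and $x_{\pi\alpha}$ and using (T2) gives $\rho_\alpha=\rho_{\pi\alpha}$.

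Now consider
\[
\widehat M=\begin{pmatrix}M&X\\O&M\end{pmatrix},\qquad
\widehat M^{\,t+1}=\begin{pmatrix}M^{t+1}&(t+1)XM^t\\O&M^{t+1}\end{pmatrix}.
\]
By Lemma \ref{asym}, it suffices to verify the Perron--Frobenius conditions for $\widehat M$. Its classes are a first copy $\alpha'$ and a second copy $\alpha''$ of each class $\alpha$ of $M$. So (P1) holds, and (P2) holds for critical pairs within one copy.

Let $\alpha'\prec\beta''$ be critical. A walk from $\alpha'$ to $\beta''$ uses a nonzero entry of $X$, so $\alpha\preceq\gamma$ and $\pi\gamma\preceq\beta$ for some $\gamma\in\cC$. Suppose $r=\rho_\alpha$. Then $\alpha\in\cC$ and $\pi\alpha\preceq\beta$. Since $X_{\alpha,\pi\alpha}\ne O$, we get $\alpha'\prec(\pi\alpha)''\preceq\beta''$. As $\rho_{\pi\alpha}=r$, criticality forces $\beta=\pi\alpha$. If instead $r=\rho_\beta$, then $\alpha'\preceq(\pi^{-1}\beta)'\prec\beta''$, and again $\beta=\pi\alpha$.

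By \eqref{cross}, no class lies strictly between $\alpha'$ and $(\pi\alpha)''$. So the matrix $K$ of this pair is $X_{\alpha,\pi\alpha}$, and (P2) for it is exactly (T2).
\end{proof}

\begin{theorem}\label{main}
Let $A$ be a complex square matrix, let $\ell$ be admissible for $A$, and put $M=A^\ell$. Then $A$ is power nonnegative if and only if $M$ satisfies the Perron--Frobenius conditions. In that case $M$ is steady, $\pat M^t=R$ for large $t$, and $d(A)$ divides $L(A)$.
\end{theorem}
\begin{proof}
If $M$ satisfies the conditions, Lemma \ref{asym} shows that it is steady with the stated pattern. In particular $A$ is power nonnegative.

Conversely, let $A$ be power nonnegative. The patterns of the powers of a nonnegative matrix form a finite semigroup, which contains an idempotent. So some $N=M^k$ is nonnegative with $\pat N^2=\pat N$. This matrix is steady and $\ind N\le1$, so by Lemma \ref{nec} it satisfies the Perron--Frobenius conditions. For the moment, classes and the relation $R$ refer to $N$. By Lemma \ref{asym}, $\pat N=R$.

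Lemma \ref{recover}(b) gives $M=f(N)$ with $f$ real and $f(0)=0$. Thus $M$ is real and $\pat M\subseteq R$. For a nontrivial class $\alpha$ we have $M_\alpha=f(N_\alpha)$, so $M_\alpha x_\alpha=\nu x_\alpha$ for an eigenvalue $\nu$ of $M$ with $\nu^k=\rho(N_\alpha)>0$. Since $L(M)=1$, this forces $\nu>0$. Hence $M$ is $\mathrm{id}$-positive relative to $N$. By Lemma \ref{commute}, $M^{1+kt}\ge O$ for large $t$. Together with $M^k\ge O$, this shows that $M$ is eventually nonnegative.

Every power of $M$ has pattern inside the transitive relation $R$. For large $t$, the matrix $M^t$ is nonnegative and its diagonal block $M_\alpha^t$ is nonzero for each nontrivial $\alpha$. So $M^{t+2k}=NM^tN$ is positive on all of $R$. Thus $M$ is steady, and Lemma \ref{nec} applies to $M$.

Finally, $nL(A)$ and $(n+1)L(A)$ are both admissible, so $d(A)$ divides both by \eqref{div}.
\end{proof}

\begin{example}
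Let $a_1,a_2,a_3>0$, let $c$ be real, and put
\[
A=\begin{pmatrix}a_1&1&c\\0&a_2&1\\0&0&a_3\end{pmatrix},\qquad r=\max(a_1,a_3).
\]
No power of $A$ is irreducible, and $\ell=1$ is admissible. The pairs $(1,2)$ and $(2,3)$ satisfy (P2). The pair $(1,3)$ is critical exactly when $a_2<r$, and then $K_{13}=c+(r-a_2)^{-1}$. So $A$ is power nonnegative if and only if $a_2\ge r$ or $c>-(r-a_2)^{-1}$.
\end{example}

To compute the period we need a converse to Lemma \ref{commute}. The combinatorial part of its proof is the known description of the maximal subgroups of the semigroup of binary relations \cite{MoP}.

\begin{lemma}\label{rigid}
Let $M$ be steady and let $X$ commute with $M$. Suppose that both have index at most one and that $X^a=M^b$ for some $a,b\ge1$. Then $X$ is eventually nonnegative if and only if it is $\pi$-positive for some automorphism $\pi$ of $\cC$. In that case $XM^s$ is nonnegative with pattern $R_\pi$ for all large $s$.
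\end{lemma}
\begin{proof}
By Lemmas \ref{nec} and \ref{asym}, $M$ satisfies the Perron--Frobenius conditions and its large powers have pattern $R$. If $X$ is $\pi$-positive, Lemma \ref{commute} gives $X^{1+at}=XM^{bt}\ge O$ for large $t$. Consecutive exponents $1+at$ are coprime, so $X$ is eventually nonnegative.

Conversely, let $X$ be eventually nonnegative. Then $XM^{bt}\ge O$ for some $t$. Multiplying by large powers of $M$, we see that for all large $s$ the matrix $XM^s$ is nonnegative, with a fixed pattern $Q$. This pattern satisfies $QR=RQ=Q$ and $Q^a=R$.

For an index set $J$, write $JQ=\{j:(i,j)\in Q\text{ for some }i\in J\}$, and let $\mathcal L$ be the family of all sets $JR$. The map $J\mapsto JQ$ sends $\mathcal L$ to itself and preserves unions, and its $a$-th iterate is the identity on $\mathcal L$. So it is an automorphism of $(\mathcal L,\cup)$.

The members of $\mathcal L$ are the unions of the sets $U_\gamma=\{j:\gamma\preceq j\}$ with $\gamma\in\cC$. A member that meets $\gamma$ contains $U_\gamma$. Hence the $U_\gamma$ are exactly the nonempty members that are not unions of smaller members, and they are permuted: $U_\gamma Q=U_{\pi\gamma}$. Since $\gamma\preceq\delta$ is equivalent to $U_\gamma\supseteq U_\delta$, the permutation $\pi$ is an automorphism of $\cC$. Moreover
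\[
\{i\}Q=\{i\}RQ=\bigcup_{\gamma\in\cC,\ i\preceq\gamma}U_{\pi\gamma},
\]
that is, $Q=R_\pi$.

Apply Lemma \ref{recover}(a) with $k=at$ and $t$ large. It shows that $X$ is a real linear combination of matrices $XM^s$ with $s$ large, so $X$ is real and satisfies (T1). Then \eqref{cross} holds, and for large $s$,
\[
\rho_{\pi\alpha}^{\,s}\,y_\alpha^\T X_{\alpha,\pi\alpha}x_{\pi\alpha}=y_\alpha^\T(XM^s)_{\alpha,\pi\alpha}x_{\pi\alpha}>0 .
\]
This is (T2), and (T1) with (T2) determines $\pi$, since $X_{\alpha,\pi\alpha}\neq O$ for every $\alpha$.
\end{proof}

\begin{theorem}\label{period}
Let $A$ be a complex power nonnegative matrix with period $d$. Let $\ell$ be admissible for $A$, and let $\cC$ be the poset of nontrivial classes of $M=A^\ell$.
\begin{enumerate}
\item[(i)] An integer $m\ge\max(1,\ind A)$ is a multiple of $d$ if and only if $A^m$ is $\tau$-positive relative to $M$ for some automorphism $\tau$ of $\cC$.
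\item[(ii)] There is an automorphism $\pi$ of $\cC$, preserving the numbers $\rho_\alpha$, such that $\pat A^{jd}=R_{\pi^j}$ for all large $j$.
\end{enumerate}
Suppose in addition that $\rho(A)>0$.
\begin{enumerate}
\item[(iii)] Let $\lambda$ run through the peripheral eigenvalues of $A$, with multiplicities. Then $(\lambda/\rho(A))^d$ runs through the eigenvalues, with multiplicities, of the permutation matrix by which $\pi$ acts on $\{\alpha:\rho_\alpha=\rho(M)\}$.
\item[(iv)] Let $A^k\ge O$. Then $A^k$ is irreducible if and only if $M$ has no trivial class, $\pi$ is a single cycle on $\cC$, and $k/d$ is coprime to $|\cC|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{main}, $M$ is steady. Apply Lemma \ref{rigid} to $X=A^m$, which satisfies $X^\ell=M^m$, and use \eqref{div}.

(ii) Since $d\mid\ell$, Lemma \ref{rigid} applies to $X=A^{d+\ell}$. It gives an automorphism $\pi$ such that $A^k$ is nonnegative with pattern $R_\pi$ for all large $k\equiv d\pmod\ell$. By Lemma \ref{commute}, $\pi$ preserves the $\rho_\alpha$. A product of $\ell/d$ such powers is a large power of $M$, so $\pi^{\ell/d}=\mathrm{id}$. For large $j$, the number $jd$ is a sum of $j_0$ such exponents $k$, where $1\le j_0\le\ell/d$ and $j_0\equiv j\pmod{\ell/d}$. Hence $\pat A^{jd}=R_{\pi^{j_0}}=R_{\pi^j}$.

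Before the last two parts, we find the classes of a matrix with pattern $R_\tau$. Its digraph has a walk of length $s\ge1$ from $i$ to $j$ exactly when $(i,j)\in R_{\tau^s}$. Repeating a closed walk at $i$ gives $(i,i)\in R$, so the trivial classes of $M$ remain trivial classes. For $i\in\alpha$ and $j\in\beta$ with $\alpha,\beta\in\cC$, the walk exists exactly when $\tau^s\alpha\preceq\beta$. Distinct members of an orbit of $\tau$ are incomparable, because $\tau$ has finite order. So the remaining classes are the unions of the members of one orbit, and an orbit of length $p$ gives a block of cyclicity $p$.

(iii) Take a large $k\equiv d\pmod\ell$, so that $A^k\ge O$ has pattern $R_\pi$. The $\ell$-th power of its block on the orbit of $\alpha$ is the direct sum of the $M_\beta^k$ over that orbit. So this block has spectral radius $\rho_\alpha^{k/\ell}$. By Theorem \ref{pf}, the peripheral eigenvalues of $A^k$ are $\rho(A)^k$ times the eigenvalues of the stated permutation matrix. If $\lambda$ is peripheral for $A$, then $\lambda^\ell=\rho(M)$ by (P1). Hence $(\lambda/\rho(A))^k=(\lambda/\rho(A))^d$.

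(iv) Write $k=jd$. For large $s$, the matrix $(A^k)^{1+\ell s}$ has pattern $R_{\pi^j}$. If this matrix is irreducible, so is $A^k$. Conversely, if $A^k$ is irreducible, this matrix is irreducible when $s$ is a multiple of the cyclicity of $A^k$. By the description above, $R_{\pi^j}$ is an irreducible pattern exactly when $M$ has no trivial class and $\pi^j$ has a single orbit. This is the stated condition.
\end{proof}

Part (i) is a rigidity statement. Once $A$ is known to be power nonnegative, the eventual nonnegativity of $A^m$ depends only on realness, on a zero pattern, and on one sign for each nontrivial class. None of the three requirements can be dropped.

\begin{example}
Let $J$ be the $2\times2$ matrix with all entries $\frac12$. The matrices
\[
J+\tfrac{\ii}2(I-J),\qquad
\begin{pmatrix}0&1&1&0\\1&0&0&-1\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad (-1)
\]
have nonnegative squares and period $2$. The first satisfies (T1) and (T2) but is not real. The second has square $I$ and nonnegative diagonal blocks, but violates (T1) for every $\tau$. The third violates only (T2).
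\end{example}

\subsection{The periods of rational matrices}
Plane rotations show that real $2\times2$ matrices can have any period. For rational matrices there is an exact restriction. Let $\varphi$ be Euler's function, and let $\psi(m)$ be the sum of $\varphi(q^e)$ over the prime powers $q^e\ne2$ that exactly divide $m$. The function $\psi$ is monotone under divisibility and additive on coprime arguments. It satisfies $\psi\le\varphi$ and $\psi(\lcm(m,m'))\le\psi(m)+\psi(m')$.

The group $GL_n(\ZZ)$ has an element of order $m$ if and only if $\psi(m)\le n$. The largest such $m$, denoted $G(n)$, satisfies $\log G(n)\sim\sqrt{n\log n}$. For both facts see \cite{LN}.

We need one arithmetic lemma. Step 1 of its proof is not new in substance: bounds of this type for quotients of conjugate numbers go back to Isaacs, Cantor and Schinzel, and related bounds appear in \cite{Du,Du2}. We also use Capelli's theorem \cite[Ch.~VI, \S9]{La}. It says that $z^s-c$ is irreducible over a field $K$ provided that $c$ is not a $q$-th power in $K$ for any prime $q\mid s$ and, when $4\mid s$, that $c\notin-4K^4$.

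\begin{lemma}\label{arith}
Let $K\subset\mathbb C$ be a number field containing exactly $w$ roots of unity. Let $\lambda\ne0$ have a positive power in $K$, and let $t\ge1$ be least with $\lambda^t\in K$. Then
\[
\psi(wt/2)\le[K(\lambda):\QQ].
\]
\end{lemma}
\begin{proof}
Put $a=[K(\lambda):\QQ]$ and $c=\lambda^t$.

\emph{Step 1: $a\ge\varphi(\lcm(w,t))$.} Let $\zeta$ be a primitive $t$-th root of unity, and let $\mathcal G$ be the Galois group of $K(\lambda,\zeta)$ over $K$. For $g\in\mathcal G$ write $g\zeta=\zeta^{u_g}$ and $g\lambda=\zeta^{v_g}\lambda$, with $u_g,v_g\in\ZZ/t\ZZ$. The $v_g$ generate $\ZZ/t\ZZ$, since otherwise a smaller power of $\lambda$ would lie in $K$.

Let $\mathcal G_\lambda$ and $\mathcal G_\zeta$ be the stabilizers of $\lambda$ and $\zeta$. The map $g\mapsto v_g$ identifies $\mathcal G_\zeta$ with a subgroup $V$ of $\ZZ/t\ZZ$. For $g\in\mathcal G_\lambda$ and $h\in\mathcal G$, the element $gh(hg)^{-1}$ fixes $\zeta$ and sends $\zeta^{v_h}\lambda$ to $\zeta^{u_gv_h}\lambda$. So $(u_g-1)v_h\in V$ for all $h$, and therefore $u_g-1\in V$. Since $g\mapsto u_g$ is injective on $\mathcal G_\lambda$, we get $|\mathcal G_\lambda|\le|\mathcal G_\zeta|$. Thus $a\ge[K(\zeta):\QQ]\ge\varphi(\lcm(w,t))$.

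\emph{Step 2.} Let $w'=w$ if $4\mid w$, and $w'=w/2$ otherwise, so that $\varphi(w')=\varphi(w)$. Write $t=t_0t_1$, where every prime factor of $t_0$ divides $w'$ and $\gcd(t_1,w')=1$. We claim that $t_0$ divides $[K(\lambda):K]$.

Let $q$ be a prime factor of $t_0$. If $c=b^q$ with $b\in K$, then $\lambda^{t/q}/b$ is a $q$-th root of unity. It lies in $K$, contradicting the minimality of $t$. If $q=2$, then $\ii\in K$, so the elements of $-4K^4$ are squares and $c$ is not one of them. By Capelli's theorem, $z^{t_0}-c$ is irreducible. It has the root $\lambda^{t_1}$, which proves the claim. Since $\varphi(w)$ divides $[K:\QQ]$, we conclude that $a$ is a multiple of $\varphi(w)t_0=\varphi(wt_0)$.

\emph{Step 3.} If $w=2$, Step 1 gives $a\ge\varphi(t)\ge\psi(wt/2)$. Let $w>2$. The integers $wt_0/2$ and $t_1$ are coprime, so
\[
\psi(wt/2)\le\varphi(wt_0/2)+\psi(t_1).
\]
Step 1 gives $a\ge\varphi(w')\varphi(t_1)\ge2\psi(t_1)$. So we are done if $a\ge2\varphi(wt_0/2)$. By Step 2, this holds whenever $4\mid w$.

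In the remaining case $w\equiv2\pmod4$, the number $t_0$ is odd, and Step 2 forces $a=\varphi(wt_0/2)=\varphi(w)t_0$. Then $K$ is the $w$-th cyclotomic field and $[K(\lambda):K]=t_0$. It suffices to show that $t_1=1$. Suppose a prime $q$ divides $t_1$, and put $\theta=\lambda^{t/q}\notin K$. If $z^q-c$ were irreducible, $q$ would divide $t_0$, which is false. So $c=b^q$ with $b\in K$, and $\theta/b$ is a $q$-th root of unity outside $K$. Then $q$ is odd and $[K(\theta):K]=q-1$. This even number cannot divide $t_0$, a contradiction.
\end{proof}

\begin{theorem}\label{rational}
For every rational $n\times n$ matrix $A$, there is an integer $m$ with $\psi(m)\le n$ and $L(A)\mid2m$. For $n\ge2$, the following conditions on a positive integer $d$ are equivalent.
\begin{enumerate}
\item[(a)] $d$ is the period of a rational power nonnegative matrix of order $n$.
\item[(b)] $d$ divides $2m$, where $m$ is the order of a torsion element of $GL_n(\ZZ)$.
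\item[(c)] $\psi(d/\gcd(d,2))\le n$.
\end{enumerate}
In particular, for $n\ge2$ the largest such period is $2G(n)$.
\end{theorem}
\begin{proof}
Put $L=L(A)$. For a nonzero eigenvalue $\lambda$, let $w_\lambda$ and $t_\lambda$ be the integers of Lemma \ref{arith} for $K_\lambda=\QQ(\lambda^L)$. They are the same for Galois conjugate eigenvalues, and $\psi(w_\lambda t_\lambda/2)\le[\QQ(\lambda):\QQ]$. Let $m$ be the least common multiple of the numbers $w_\lambda t_\lambda/2$. Summing over the distinct irreducible factors of the characteristic polynomial gives $\psi(m)\le n$.

Suppose $\lambda/\mu$ is a root of unity. Then $\lambda^L=\mu^L$, so $K_\lambda=K_\mu$, and this field contains $(\lambda/\mu)^{\lcm(t_\lambda,t_\mu)}$. Hence the order of $\lambda/\mu$ divides $\lcm(w_\lambda t_\lambda,w_\mu t_\mu)$, which divides $2m$. The quotients $\lambda/\bar\mu$ are among these, because $A$ is real. If $\lambda/|\lambda|$ is a root of unity, then $\lambda^L>0$. So $K_\lambda$ is real, $w_\lambda=2$ and $\lambda^{2t_\lambda}>0$, and again the order divides $2m$. This proves $L\mid2m$.

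By Theorem \ref{main}, (a) now implies (b). Monotonicity of $\psi$ shows that (b) implies (c).

To prove that (c) implies (a), we use a consequence of Theorem \ref{pf}. Suppose $\rho(B)>0$, the number $\lambda/|\lambda|$ has order exactly $s$ for every peripheral eigenvalue $\lambda$ of $B$, and $B^s$ is eventually nonnegative. Then $d(B)=s$. Indeed, $B^k\ge O$ forces $\lambda^k>0$ for some peripheral $\lambda$, and so $s\mid k$. This gives the following rational blocks.

Let $u>1$ be an odd prime power, and let $Z$ be the companion matrix of the $u$-th cyclotomic polynomial, of size $\varphi(u)$. Then $d(Z)=u$ and $d(-Z)=2u$.

The eigenvalues of $I-Z$ are
\[
1-e^{2\pi\ii j/u}=2\sin(\pi j/u)\,e^{2\pi\ii(2j-u)/(4u)},\qquad 0<j<u,\quad\gcd(j,u)=1,
\]
and each phase has order $4u$. The matrix $I-Z$ represents multiplication by $1-\zeta$ on $\QQ(\zeta)=F\oplus\zeta F$, where $\zeta=e^{2\pi\ii/u}$ and $F$ is the maximal real subfield. Since $(1-\zeta)^{4u}\in F$, the matrix $(I-Z)^{4u}$ is similar over $\QQ$ to $H\oplus H$. Here $H$ has the distinct positive eigenvalues $(2\sin(\pi j/u))^{4u}$, with $j<u/2$.

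Let $x,y$ be real right and left eigenvectors of $H$ for its largest eigenvalue, with $y^\T x=1$. Take as columns of $P$ the vertices of a simplex that spans the affine hyperplane $\{v:y^\T v=1\}$ and has barycentre $x$. Then $P^{-1}x>0$ and $P^\T y>0$. These conditions are open, so they hold for some rational $P$ as well. By Theorem \ref{pf}, the large powers of $P^{-1}HP$ are positive. Thus a rational conjugate of $I-Z$ has period $4u$.

For $e\ge3$, let $s=2^{e-3}$ and let $Y$ be the companion matrix of $z^{2s}-2z^s+2$, of size $2^{e-2}$. Its eigenvalues satisfy $\lambda^s=1\pm\ii$, so their phases have order $2^e$. Also $Y^{2^e}=16I$. Hence $d(Y)=2^e$.

The period of a direct sum is the least common multiple of the periods. Write $d=2^eu_1\cdots u_k$, where the $u_i$ are powers of distinct odd primes. If $e\ge3$, take blocks of periods $2^e,u_1,\dots,u_k$. If $e\le2$ and $k\ge1$, take blocks of periods $2^eu_1,u_2,\dots,u_k$. In both cases the total size is $\psi(d/\gcd(d,2))\le n$. For $d=1,2,4$, take the plane rotation through $2\pi/d$. Finally add an identity block to reach order $n$.
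\end{proof}

For example, the periods of rational power nonnegative matrices of order $2$ or $3$ are exactly $1,2,3,4,6,8$ and $12$.

\section{Consequences}\label{sec:cons}

\subsection{Matrices with an irreducible nonnegative power}
Theorems \ref{main} and \ref{period}(iv) together characterize the matrices treated in \cite[Theorem 3.1]{TCD}. For these matrices the conclusions take the following form.

\begin{corollary}
Suppose $\rho(A)>0$ and some power of $A$ is nonnegative and irreducible. Let $d=d(A)$, and let $p$ be the number of classes of $M=A^\ell$, with $\ell$ admissible.
\begin{enumerate}
\item[(i)] $A$ has exactly $p$ peripheral eigenvalues $\lambda$. They are simple, and the numbers $(\lambda/\rho(A))^d$ are the $p$ distinct $p$-th roots of unity.
\item[(ii)] The peripheral eigenvalue $\lambda_1$ with $\lambda_1^d>0$ has positive left and right eigenvectors.
\item[(iii)] An integer $m\ge\max(1,\ind A)$ is a multiple of $d$ if and only if $A^m$ is real, $\lambda_1^m>0$, and $A^m$, partitioned by the classes of $M$, has exactly one nonzero block in each block row and column.
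\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{period}(iv), all classes are nontrivial and form one orbit of $\pi$. So they are pairwise incomparable and have the same $\rho_\alpha$. Now (i) is Theorem \ref{period}(iii).

For large $k\equiv d\pmod\ell$, the matrix $A^k$ is nonnegative and irreducible, and $\lambda_1^k=\rho(A)^k$. Eigenvectors of $A$ for $\lambda_1$ are eigenvectors of $A^k$ for this simple eigenvalue, which gives (ii).

For (iii), every permutation $\tau$ of the classes is an automorphism, and (T1) says that only the blocks $(\alpha,\tau\alpha)$ can be nonzero. The positive right eigenvector $x$ of $A$ restricts on each class $\alpha$ to a positive multiple of $x_\alpha$. Given (T1), the identity $A^mx=\lambda_1^mx$ shows that (T2) is equivalent to $\lambda_1^m>0$. Apply Theorem \ref{period}(i).
\end{proof}

In \cite{TCD}, the peripheral eigenvalues are located among the $pk$-th roots of $\rho(A)^{pk}$, where $A^k$ is nonnegative and irreducible. Here $k$ is replaced by its divisor $d$, and the $d$-th powers are determined exactly.

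\subsection{Power and eventually nonnegative matrices}
A matrix with a positive power is a root of unity times an eventually positive matrix \cite[Corollary 4.2]{TCD}. The same paper shows that this fails for nonnegative powers. It becomes true if the scalar is replaced by a commuting matrix.

\begin{corollary}
A complex matrix $A$ is power nonnegative if and only if $A=UB=BU$, where $U$ has finite order and $B$ is eventually nonnegative. One can take $U^{L(A)}=I$.
\end{corollary}
\begin{proof}
The condition is clearly sufficient. For the converse, partition $(\sigma(A)\cup\overline{\sigma(A)})\setminus\{0\}$ by putting two numbers in the same part when their quotient is a root of unity. If $\lambda/|\lambda|$ is a root of unity, represent the part of $\lambda$ by $c(\lambda)=|\lambda|$. The other parts come in pairs of distinct conjugate parts, and we represent each pair by two conjugate members.

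Let $U$ act as $\lambda/c(\lambda)$ on the generalized eigenspace of each $\lambda\ne0$, and as the identity on that of $0$. Put $B=U^{-1}A$. Then $U$ commutes with $B$ and $U^{L(A)}=I$, so $B$ is power nonnegative. Moreover $L(B)=1$, so $d(B)=1$ by Theorem \ref{main}.
\end{proof}

\subsection{Roots of reducible nonnegative matrices}
Every root $A$ of a nonnegative matrix is power nonnegative. By Theorem \ref{period}(i), it is eventually nonnegative if and only if $A^{\ell+1}$ is $\tau$-positive for some $\tau$, where $\ell$ is admissible. This identifies the eventually nonnegative roots of any nonnegative matrix. The following existence result is a counterpart, for arbitrary Frobenius normal form, of \cite[Corollary 3.12]{MP}, which treats direct sums of irreducible matrices.

\begin{corollary}
Let $N\ge O$ be nonsingular, and let $h$ be the least common multiple of the cyclicities of its irreducible diagonal blocks. Let $k\ge1$, and suppose that $k$ is odd or that $N^h$ has no negative eigenvalue. Then $N$ has an eventually nonnegative $k$-th root that is a polynomial in $N$ if and only if $\gcd(k,h)=1$.
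\end{corollary}
\begin{proof}
Such a root restricts to an eventually nonnegative $k$-th root of each irreducible diagonal block of $N$. By Theorem \ref{period}(iii) and (iv) with $d=1$, the integer $k$ is coprime to the number of peripheral eigenvalues of the block, which is its cyclicity.

Conversely, choose $j,s\ge1$ with $jk=1+sh$, and put $M=N^h$. This matrix is nonnegative and its irreducible diagonal blocks are primitive, so it is steady. Near each eigenvalue of $M$ choose a branch of $z^{-s/k}$, symmetrically under conjugation and positive at positive eigenvalues. The hypothesis makes this possible. Interpolation gives a real polynomial $g$ with $g(M)^k=M^{-s}$ and $g(\rho_\alpha)>0$ for every class $\alpha$ of $M$. Then $X=N^jg(M)$ satisfies $X^k=N$.

By Lemma \ref{rigid}, $N^j$ is $\pi$-positive relative to $M$ for some $\pi$. Since $M$ has no trivial class, $\pat g(M)\subseteq R$, so $X$ satisfies (T1). By \eqref{cross}, $X_{\alpha,\pi\alpha}=(N^j)_{\alpha,\pi\alpha}\,g(M_{\pi\alpha})$, so $X$ satisfies (T2). Lemma \ref{rigid} now shows that $X$ is eventually nonnegative.
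\end{proof}

\subsection{The case of rational matrices}
Part (iv) of \cite[Theorem 3.1]{TCD} deduces $\rho(A)\in\sigma(A)$ from two nonnegative powers with coprime exponents, one of them irreducible. A single suitable exponent is enough.

\begin{corollary}
Let $A^k\ge O$. Suppose that $\gcd(k,L(A))=1$, or that $A$ is rational of order $n$ and $k$ has no prime factor $q\le n+1$. Then $A$ is eventually nonnegative and $\rho(A)\in\sigma(A)$. No prime $q\le n+1$ can be omitted from the second hypothesis.
\end{corollary}
\begin{proof}
By Theorem \ref{rational}, the prime factors of $L(A)$ are at most $n+1$ when $A$ is rational. So in both cases $d(A)$ divides $\gcd(k,L(A))=1$. If $\rho(A)>0$, Theorem \ref{period}(iii) gives $\rho(A)\in\sigma(A)$, and if $\rho(A)=0$ this is trivial.

For a prime $q\le n+1$, let $A$ be the companion matrix of $1+z+\dots+z^{q-1}$, bordered by zeros to order $n$. Then $A^q\ge O$, but $\rho(A)=1\notin\sigma(A)$.
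\end{proof}

We end with an application outside matrix theory. For $f\in\QQ[z]$ of degree $n$ with $f(0)\ne0$, let $T(f)$ be the least $T\ge1$ such that no quotient of two distinct $T$-th powers of roots of $f$ is a root of unity. Dubickas \cite{Du} proved that $\log T(f)<(2+\varepsilon)\sqrt{n\log n}$ for large $n$, and that the constant $2$ cannot be replaced by a number below $1$.

\begin{corollary}
$T(f)$ divides twice the order of a torsion element of $GL_n(\ZZ)$. Hence $\log T(f)\le(1+o(1))\sqrt{n\log n}$ uniformly in $f$, and the optimal constant is $1$.
\end{corollary}
\begin{proof}
The number $T(f)$ is the least common multiple of the orders of the roots of unity that are quotients of two roots of $f$. So it divides $L(A)$, where $A$ is the companion matrix of $f$. Apply Theorem \ref{rational} and the asymptotic formula for $G(n)$. Optimality is the lower bound of \cite{Du}.
\end{proof}

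\end{document}
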